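# ON THE BEST CHOICE OF PARAMETERS IN HOMOGENEOUS INTERIOR-POINT ALGORITHMS FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The generic homogeneous algorithm of Potra and Sheng leaves the centering parameter and the steplength free. We ask how few steps it can take, in exact arithmetic, when both are chosen with hindsight and the iterates need only stay positive definite. For $n\ge100$, $\rho\ge n$ and $\epsilon\le1/4$, we construct a problem of order $n$, with diagonal data and a solution satisfying $\mathrm{Tr}(X^*+S^*)\le\rho$, on which every choice needs $\Omega(\min\{n,\sqrt n\ln(\rho/\epsilon)\})$ steps to meet the tolerance $\epsilon$. In this range, no parameter rule improves the order of their complexity bound while $\ln(\rho/\epsilon)\le\sqrt n$. We also prove that, on almost every strictly feasible primal-dual pair whose primal solution has rank $r$, every choice needs more than $\min\{r,n-r\}^2/52$ steps once $\epsilon$ is small enough. Both bounds have the right worst-case order: for any solvable problem and any $\epsilon$, some choice needs at most $n(n+1)/2+2$ steps, and at most $n+2$ if the data are diagonal.

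*Keywords:* Semidefinite programming; homogeneous interior-point algorithm; lower complexity bound; steplength

## 1 INTRODUCTION

We study the pair of semidefinite programs

$$\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\tag{1.1}$$

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},\tag{1.2}$$

where $C$ and the linearly independent $A_i$ are symmetric matrices of order $n$. A *solution* is a feasible triple $(X^*,y^*,S^*)$ with $X^*\bullet S^*=0$. When one exists, $\rho^*$ denotes the least value of $\mathrm{Tr}(X^*+S^*)$.

Extending work of Ye, Todd and Mizuno [15] and of Xu, Hung and Ye [14] on linear programming, Potra and Sheng [12] introduced a Generic Homogeneous Algorithm for this pair. Each step selects a centering parameter $\xi\in[0,1]$, computes a Newton direction, and takes any steplength $\theta$ that preserves positivity. They analyzed two rules for $(\xi,\theta)$. Both stop within $O(\sqrt n\ln(\rho^*\epsilon_0/\epsilon))$ steps, where $\epsilon_0$ is the initial error. It is natural to ask what the *best* sequence of parameters achieves. Is this bound a property of the two rules, or of the algorithm?

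The lower bounds known to us restrict the steps. Todd and Ye [13] showed that a class of long-step primal-dual methods can need order $n^{1/3}$ steps to reduce the gap by a constant factor. For methods that follow the central path closely, Deza, Nematollahi and Terlaky [3] reached $\sqrt n$ up to logarithmic factors, and Mut and Terlaky [7] obtained $n^{1/2-\delta}$ times the logarithm of the gap reduction. The exponential bound of Allamigeon, Benchimol, Gaubert and Joswig [1] concerns polygonal paths contained in a neighborhood of the central path. Optimizing the parameters one step at a time is a familiar idea; see Gonzaga [4] and Karimi, Luo and Tunçel [5]. Optimizing the whole sequence is closer in spirit to the circuit diameter problem, for which Natura [8] recently proved a strongly polynomial bound.

Our main results are two lower bounds that assume neither a neighborhood nor a bound on the steplength. Section 3 gives an explicit linear program on which the bound of [12] is sharp, jointly in $n$, $\rho^*$ and $\epsilon$, until it reaches order $n$. Section 5 shows that a semidefinite program can need order $n^2$ steps as $\epsilon\to0$. Between them, Section 4 proves the upper bounds showing that these two orders cannot be raised. Those upper bounds assert the existence of parameters and do not give a method for finding them.

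We use the following notation:

$\mathcal S^n$: the symmetric matrices of order $n$, with $G\bullet H=\mathrm{Tr}(GH)$;

$N=n(n+1)/2$: the dimension of $\mathcal S^n$;

$e$: a vector of ones;

$\mathrm{Diag}(u,v)$: the diagonal or block diagonal matrix formed from $u$ and $v$;

$H_P(M)=\frac12[PMP^{-1}+(PMP^{-1})^T]$.

## 2 RUNS OF THE GENERIC HOMOGENEOUS ALGORITHM

For $z=(X,y,S,\tau,\kappa)$ put $\mu(z)=(X\bullet S+\tau\kappa)/(n+1)$ and define the residuals

$$(R_p)_i=\tau b_i-A_i\bullet X,\qquad R_d=\tau C-\sum_i y_iA_i-S,\qquad \gamma=b^Ty-C\bullet X-\kappa .$$

Let $\mathcal H_0$ be the subspace on which they all vanish. Let $\mathcal H_{++}$ be the set where $X,S\succ0$ and $\tau,\kappa>0$. At $z\in\mathcal H_{++}$, the direction $\Delta(z,\xi)=(U,\Delta y,V,\Delta\tau,\Delta\kappa)$ solves

$$H_P(XV+US)=\xi\mu I-H_P(XS),\tag{2.1a}$$

$$\kappa\Delta\tau+\tau\Delta\kappa=\xi\mu-\tau\kappa,\tag{2.1b}$$

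$$\Delta+(1-\xi)z\in\mathcal H_0 .\tag{2.1c}$$

We fix any one of the four scalings in [12, Section 7]: $P=X^{-1/2}$ or $P=S^{1/2}$ (HKM), $P=I$ (AHO), or $P=W^{-1/2}$ with $W\succ0$, $WSW=X$ (NT). Each is an analytic semialgebraic function of $(X,S)$, and is diagonal when $X$ and $S$ are. All four equal $I$ at the starting point $z^0=(I,0,I,1,1)$, where (2.1) is nonsingular by [12, Lemma 3.1].

A *run* is a sequence $z^0,z^1,\dots,z^K$ in $\mathcal H_{++}$ such that

$$z^k=z^{k-1}+\theta_k\Delta(z^{k-1},\xi_k),\qquad \xi_k\in[0,1],\quad\theta_k\ge0,$$

and every system (2.1) used is nonsingular. The stopping criterion of [12] is

$$E(z)\equiv\max\{\|R_p\|_\infty/\tau,\ \|R_d\|/\tau,\ (X\bullet S+\tau\kappa)/\tau^2\}\le\epsilon .\tag{2.2}$$

For given data, $K(\epsilon)$ is the least number of steps of a run ending at a point that satisfies (2.2), and

$$K^*=\lim_{\epsilon\to0}K(\epsilon).$$

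The initial error is $\epsilon_0=\max\{n+1,\|C-I\|_F,\max_i|b_i-\mathrm{Tr}A_i|\}$.

The invariants found in [12, Section 4] can be expressed through

$$\ell(z)=\frac{\mathrm{Tr}(X+S)+\tau+\kappa}{n+1}-1,\qquad \mathcal A=\{z:\ z-\ell(z)z^0\in\mathcal H_0\}.$$

**LEMMA 2.1.** *(i) $\mathcal A$ is an affine space of dimension $N+1$ on which $\mu=\ell$. On its direction space $\mathcal L$ we have $U\bullet V+\Delta\tau\Delta\kappa=0$.*

*(ii) If $z\in\mathcal A\cap\mathcal H_{++}$ and $\Delta$ solves (2.1), then $z+\theta\Delta\in\mathcal A$ and $\mu(z+\theta\Delta)=(1-(1-\xi)\theta)\mu(z)$.*

*Proof* The residual map is onto, so $\dim\mathcal H_0=N+1$. Since $\mu$ vanishes on $\mathcal H_0$, the form
$$\langle z,z'\rangle=X\bullet S'+X'\bullet S+\tau\kappa'+\tau'\kappa$$
vanishes on $\mathcal H_0\times\mathcal H_0$, and $z^0\notin\mathcal H_0$. Thus $\mathcal A$ is an affine hyperplane of $\mathcal H_0\oplus\mathbb Rz^0$. Expanding $\langle z-\ell z^0,z-\ell z^0\rangle=0$ gives $\mu=\ell$. As $\mu$ is affine on $\mathcal A$, its quadratic part vanishes on $\mathcal L$.

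Adding (2.1b) to the trace of (2.1a) gives $\langle\Delta,z\rangle=-(1-\xi)(n+1)\mu$. Expanding $\langle\Delta+(1-\xi)z,z-\mu z^0\rangle=0$ then gives $\langle\Delta,z^0\rangle=-(1-\xi)(n+1)\mu$. Since $\Delta+(1-\xi)\mu z^0\in\mathcal H_0$, (ii) follows. □

In particular, every run has $\mu_k\le1$ and $\tau_k\le2(n+1)$, and its residuals are $\mu_k$ times the initial ones. For fixed data, $E$ therefore tends to zero exactly when $\mu/\tau^2$ does, and then $\mu/\tau\to0$ as well.

## 3 A PROBLEM ON WHICH EVERY RUN IS SLOW

We borrow a principle from the lower bounds for gradient methods [9,10]: arrange that each step reaches only one new coordinate. A Newton step solves a dense linear system, so sparsity alone will not achieve this. We use instead a weighted Helmert matrix [6].

Let $n=2p$ and fix $j\in\{0,\dots,p-1\}$. Give the indices $0,\dots,p$ the weights $w_j=1$ and $w_i=2$ for $i\ne j$. For $g\in\mathbb R^{p+1}$ put

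$$W_i=\sum_{l\ge i}w_l,\qquad \lambda_i=\sqrt{W_i/w_i},\qquad \bar g_i=\frac1{W_i}\sum_{l\ge i}w_lg_l .$$

Then $W_0=n+1$ and $\lambda_p=1$. For $i<p$ we have $\lambda_i>1$ and

$$g_i=\bar g_{i+1}+\lambda_i^2(\bar g_i-\bar g_{i+1}).\tag{3.1}$$

Define a matrix $T$ by

$$(Tg)_0=\lambda_0\bar g_0,\qquad (Tg)_{i+1}=\lambda_i\lambda_{i+1}(\bar g_i-\bar g_{i+1}),\quad 0\le i<p.\tag{3.2}$$

By (3.1), $w_ig_i^2+W_{i+1}\bar g_{i+1}^2=W_i\bar g_i^2+w_{i+1}(Tg)_{i+1}^2$. Summation gives

$$\sum_{l\ge i}w_lg_l^2=W_i\bar g_i^2+\sum_{l>i}w_l(Tg)_l^2 .\tag{3.3}$$

The case $i=0$ shows that $T$ is orthogonal for the inner product with weights $w_i$. We change the sign of its last row, if necessary, so that $\det T=1$. The multiplicity of the eigenvalue $-1$ is then even. It is also at most one, because $T$ is a diagonalizable Hessenberg matrix with nonzero subdiagonal. Hence $M=(I+T)^{-1}(I-T)$ exists, and

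$$w_iM_{il}=-w_lM_{li},\qquad\quad v=Mu\iff u-v=T(u+v).\tag{3.4}$$

Let a prime denote deletion of the index $j$, and put $q=(M_{ij})_{i\neq j}$. Our problem is

$$\min\{q^Tu':\ v'-M'u'=q,\ \ u',v'\ge0\},\tag{3.5}$$

written in the form (1.1) with diagonal data and $X=\mathrm{Diag}(u',v')$. We say that a pair $(u,v)$ *represents* $z$ if

$$X=\mathrm{Diag}(u',v'),\qquad S=\mathrm{Diag}(v',u'),\qquad\tau=u_j,\qquad\kappa=v_j .$$

By (3.4), $M'$ is skew-symmetric and $(Mu)_j=-2q^Tu'$. It follows that $(u,Mu)$ represents a point of $\mathcal H_0$, with $y=-u'$.

**LEMMA 3.1.** *Problem (3.5) has a solution, and*
$$\rho^*+1\le\frac{n+1}{\lambda_j}\prod_{i<j}\Big(1+\frac1{\lambda_i}\Big).$$

*Proof* Put $\pi_i=\prod_{l<i}(1+1/\lambda_l)^{-1}$ and $g_i=\lambda_i\pi_i$. Backward induction in (3.1) gives $\bar g_i=\pi_i$. By (3.2), $Tg=g$, except possibly for the sign of the last entry. Thus $u=(g+Tg)/2$ and $v=(g-Tg)/2$ are nonnegative and complementary, and $v=Mu$. The point they represent has $\tau=\lambda_j\pi_j$, $\kappa=0$ and $\mathrm{Tr}(X+S)+\tau=n+1$. Dividing by $\tau$ gives the required solution. □

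**LEMMA 3.2.** *In any run on (3.5), the iterate $z^k$, $k\le p$, is represented by a positive pair $(u,v)$ with*

$$u-v=T(u+v-2\mu_ke),\tag{3.6}$$

$$u_i=v_i=u_p\quad\text{for }k\le i\le p.\tag{3.7}$$

*Proof* For $k=0$ take $u=v=e$. Assume the assertion for some $k<p$, and consider the system

$$v_i\Delta u_i+u_i\Delta v_i=\xi\mu_k-u_iv_i,\qquad 0\le i\le p,\tag{3.8}$$

$$\Delta v+(1-\xi)\mu_ke=M\big(\Delta u+(1-\xi)\mu_ke\big).$$

Its matrix $\mathrm{Diag}(v)+\mathrm{Diag}(u)M$ is nonsingular, because $M$ is skew for the weighted inner product. Since $P$ is diagonal and $z^k-\mu_kz^0\in\mathcal H_0$, its solution represents a solution of (2.1), which must be the direction used by the run. By Lemma 2.1, the next pair $(u^+,v^+)$ satisfies (3.6).

For $i\ge k$, equation (3.8) reads $\Delta u_i+\Delta v_i=(\xi\mu_k-u_p^2)/u_p$. Hence $u_i^++v_i^+$ has the same value for all $i\ge k$, whatever $\xi$ and $\theta$ are. By (3.2) and (3.6), $u_i^+=v_i^+$ for $i\ge k+1$. □

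For such an iterate, put $g=u+v$ and

$$\alpha_i=\frac12\Big(\bar g_i+\frac{u_i-v_i}{\lambda_i}\Big),\qquad\beta_i=\frac12\Big(\bar g_i-\frac{u_i-v_i}{\lambda_i}\Big).$$

Lemma 2.1 gives $\bar g_0=1+\mu_k$, so (3.6) yields $\alpha_0=1$ and $\beta_0=\mu_k$. For $l\ge1$ we have $u_l-v_l=(Tg)_l$, and (3.3) becomes

$$\sum_{l\ge i}w_lu_lv_l=W_i\alpha_i\beta_i .\tag{3.9}$$

**LEMMA 3.3.** *If $0\le i\le k<p$, then at the iterate $z^k$ we have $\alpha_i>0$ and*
$$\frac{\beta_i}{\alpha_i}\ge\prod_{l=i}^{k-1}\frac{\lambda_l-1}{\lambda_l+1}.$$

*Proof* For $l<k$ put $d=(u_{l+1}-v_{l+1})/\lambda_{l+1}$. By (3.2) and (3.1),

$$\bar g_l=\bar g_{l+1}+\frac d{\lambda_l},\qquad\frac{u_l-v_l}{\lambda_l}=\frac{g_l-2v_l}{\lambda_l}=\frac{\bar g_{l+1}}{\lambda_l}+d-\frac{2v_l}{\lambda_l}.$$

Adding and subtracting these equations, we get

$$\alpha_l=\Big(1+\frac1{\lambda_l}\Big)\alpha_{l+1}-\frac{v_l}{\lambda_l},\qquad\beta_l=\Big(1-\frac1{\lambda_l}\Big)\beta_{l+1}+\frac{v_l}{\lambda_l}.$$

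Since $\alpha_0=1$ and $v_l>0$, the numbers $\alpha_0,\dots,\alpha_k$ are positive. Moreover,
$$\alpha_i\le\alpha_k\prod_{l=i}^{k-1}(1+1/\lambda_l),\qquad\beta_i\ge\beta_k\prod_{l=i}^{k-1}(1-1/\lambda_l).$$
Finally, $\alpha_k=\beta_k$ by (3.7). □

**THEOREM 3.4.** *Let $n\ge100$ be even, $\rho\ge n$, and $j=\lfloor\min\{n/4,(\sqrt n/5)\ln\rho\}\rfloor$. Then problem (3.5) has $\rho^*\le\rho$, and:*

*(i) every run satisfies $\mu_k\ge\exp(-5k/\sqrt n)$ for $k\le n/4$;*

*(ii) for every $\epsilon\in(0,1/4]$,*
$$K(\epsilon)\ge\min\Big\{\frac n4,\ \frac{\sqrt n}5\ln\frac{\rho}{3\epsilon}\Big\}.$$

*Proof* For $i\le n/4$ we have $W_i\ge n+1-2i>(n+1)/2$. Hence $\lambda_i\ge\sqrt n/2$ and

$$\ln\frac{\lambda_i+1}{\lambda_i-1}\le\frac4{\sqrt n-2}\le\frac5{\sqrt n}.\tag{3.10}$$

As $\lambda_j^2=W_j$, Lemma 3.1 gives $\rho^*\le\sqrt{2n+2}\,\exp(2j/\sqrt n)\le n^{3/5}\rho^{2/5}\le\rho$. Part (i) is Lemma 3.3 with $i=0$.

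Suppose that $E(z^k)\le\epsilon$ with $k<n/4$. Then $\kappa/\tau\le\epsilon\le1/4$, so $u_j\ne v_j$, and (3.7) forces $k>j$. In particular $j=\lfloor(\sqrt n/5)\ln\rho\rfloor$. Also,
$$\lambda_j\alpha_j\ge\lambda_j(\alpha_j-\beta_j)=\tau-\kappa\ge3\tau/4 .$$
From (3.9), Lemma 3.3 and (3.10) we obtain

$$\epsilon\ge\frac{X\bullet S+\tau\kappa}{\tau^2}\ge\Big(\frac{\lambda_j\alpha_j}{\tau}\Big)^2\frac{\beta_j}{\alpha_j}\ge\frac9{16}\exp\Big(-\frac{5(k-j)}{\sqrt n}\Big).$$

Therefore $k\ge(\sqrt n/5)\ln(9\rho/(16\epsilon))-1$. This implies (ii), because $\sqrt n/5\ge2$ and $\frac9{16}\exp(-\frac12)>\frac13$. □

The short-step rule of [12] gives $\mu_k=(1-0.3/\sqrt{n+1})^k$. By (i), any reduction of $\mu$ achieved on this problem in $k\le n/4$ steps is achieved by that rule in $17k$ steps.

## 4 A BOUND INDEPENDENT OF THE TOLERANCE

Let $c(t)\in\mathcal A\cap\mathcal H_{++}$, $0\le t<1$, be the central path, given by $c(0)=z^0$, $XS=(1-t)I$ and $\tau\kappa=1-t$.

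We recall why it exists and is analytic, including at $t=0$. At a central point take a basis in which $X=\mathrm{Diag}(x)$. An element of $\mathcal L$ annihilated by the derivative of $(XS+SX,\tau\kappa)$ has $V_{il}=-\mu U_{il}/(x_ix_l)$ and $\Delta\kappa=-\mu\Delta\tau/\tau^2$. It vanishes by Lemma 2.1(i) and the independence of the $A_i$. The implicit function theorem therefore applies, and the trace bound $\ell=\mu\le1$ allows continuation to every $t<1$.

Let $d$ be the dimension of the affine hull of the path. Then $d\le N+1$. For diagonal data, the same construction within the diagonal matrices gives $d\le n+1$.

Write $\Delta^a(z)=\Delta(z,0)$ and $\Delta^c(z)=\Delta(z,1)$. The steps available at $z$ are exactly the nonnegative combinations of these two vectors that lead into $\mathcal H_{++}$.

**LEMMA 4.1.** *Let $z\to z^0$ in $\mathcal A$ with $\mu(z)\le1$, and put $\delta=c(1-\mu(z))-z$. Then $\Delta^a(z)\to c'(0)$ and $\Delta^c(z)=\delta+O(\|\delta\|^2)$.*

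*Proof* The left sides of (2.1a,b) define a linear map on $\mathcal L$. It is invertible at $z^0$, so its inverse is continuous and bounded nearby. Differentiating the equations of the path gives $\Delta^a(z^0)=c'(0)$. Expanding these equations at $z+\delta$ shows that $\delta\in\mathcal L$ satisfies (2.1a,b) for $\xi=1$, up to terms quadratic in $\delta$. □

**THEOREM 4.2.** *Let $\mathcal B\subset\mathcal A\cap\mathcal H_{++}$ be open in $\mathcal A$ and contain the central path. Every point of the path is a limit of endpoints of runs with $d+1$ steps whose iterates lie in $\mathcal B$.*

*Proof* Go through the Taylor coefficients of $c(t)-z^0$ at $0$, keeping those not in the span of their predecessors. This gives independent vectors $a_1,\dots,a_d$ and integers $1=\nu_1<\dots<\nu_d$ with

$$c(t)=z^0+\sum_{i=1}^df_i(t)a_i,\qquad f_i(t)=t^{\nu_i}(1+O(t)).$$

Here $a_1=c'(0)$, and $f_1(t)=t$ because $\ell(c(t))=1-t$. At the point $z^0+\sum x_ia_i$ we have $\mu=1-x_1$. Put

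$$F_k=\Big\{z^0+\sum_{i\le k}x_ia_i:\ x_1\ge0,\ x_k\ge0\Big\},\quad k\le d,\qquad F_{d+1}=\Big\{z^0+\sum_{i\le d}x_ia_i:\ x_1\ge0\Big\}.$$

Let $\mathcal R_k$ be the closure of the set of endpoints of $k$-step runs in $\mathcal B$. Since $F_{d+1}$ contains the path, it suffices to prove $F_k\cap\mathcal B\subset\mathcal R_k$ for $k\le d+1$. For $k=1$, take a step along $\Delta^a(z^0)=a_1$.

Assume the inclusion for $k\le d$. Let $\hat z=z^0+x_1a_1+h\in F_{k+1}\cap\mathcal B$, where $h=\sum_{i\ge2}x_ia_i$. If $k<d$, we may assume $x_{k+1}>0$, since $\mathcal R_{k+1}$ is closed, and we put

$$s_t=\frac{f_{k+1}(t)}{x_{k+1}},\qquad z_t=z^0+ta_1+\sum_{i=2}^k(f_i(t)-s_tx_i)a_i .$$

If $k=d$, we put $s_t=t^{\nu_d+1}$ and $z_t=c(t)-s_th$.

In both cases $s_t=o(f_k(t))$. For small $t>0$ we thus have $s_t>0$ and $z_t\in F_k\cap\mathcal B\subset\mathcal R_k$. Furthermore $z_t\to z^0$, $\mu(z_t)=1-t$, and $c(t)-z_t=s_t(h+o(1))$. By Lemma 4.1,

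$$z_t+x_1\Delta^a(z_t)+s_t^{-1}\Delta^c(z_t)\longrightarrow\hat z .$$

For fixed small $t$ the left side lies in $\mathcal B$, and the step producing it depends continuously on its initial point. Hence it lies in $\mathcal R_{k+1}$, and so does $\hat z$. □

**COROLLARY 4.3.** *Every problem with a solution has $K^*\le N+2$. If its data are diagonal, then $K^*\le n+2$.*

*Proof* Let $\mathcal B$ be defined by $\tau\kappa>\mu/2$. On this set $E\le4\epsilon_0(\rho^*+1)^2\mu$, by [12, Theorem 4.4 and Lemma 4.6], whose proofs use only positivity and membership in $\mathcal A$. Theorem 4.2 makes $\mu$ arbitrarily small in $d+1$ steps. □

For linear programs we can now answer our question up to absolute constants.

**THEOREM 4.4.** *Let $n\ge100$, $\rho\ge n$ and $0<\epsilon\le1/4$. The largest value of $K(\epsilon)$ over problems of order $n$ with diagonal data, $\rho^*\le\rho$ and $\epsilon_0\le2\rho$ is*
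$$\Theta\big(\min\{n,\ \sqrt n\ln(\rho/\epsilon)\}\big).$$

*Proof* The four directions coincide on diagonal problems. The upper bound follows from Corollary 4.3 and the bound $O(\sqrt n\ln(\rho\epsilon_0/\epsilon))$ of [12, Theorem 6.2].

For the lower bound use Theorem 3.4. If $n$ is odd, take the problem of order $n-1$ and add a variable occurring in neither the constraints nor the objective. This variable and its dual slack remain at $(1,\mu_k)$, and the other components form a run for the smaller problem.

It remains to arrange $\epsilon_0\le2\rho$. Scale the constraints so that $|b_i-\mathrm{Tr}A_i|\le1$, and replace $C$ by its component orthogonal to the $A_i$. Then $\|C\|_F\le\|S^*\|_F\le\rho$. These changes affect only the $y$-components of runs, on which the proof of the lower bound does not depend. □

## 5 A QUADRATIC LOWER BOUND

We now show that Corollary 4.3 also has the right order for general data. We shall perturb the $A_i$ in many directions without changing the first $k-1$ iterates. The next primal iterate is then confined to a fixed linear space, whereas the solution moves on a curved manifold.

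We use standard facts on semialgebraic sets, including semialgebraic choice [2], and the following form of Puiseux's theorem with parameters (Pawłucki [11]).

**LEMMA 5.1.** *Let $\Omega$ be an open ball and $f$ a semialgebraic map on $\Omega\times(0,t_0)$. After replacing $\Omega$ by a suitable ball inside it, substituting a positive integer power of $t$ for $t$, and decreasing $t_0$, the map $f$ is analytic. If $f$ is bounded, this can be done so that it extends analytically to $\Omega\times(-t_0,t_0)$.*

The curvature enters through the next lemma.

**LEMMA 5.2.** *Let $\psi$ be a smooth immersion of a neighborhood of $0\in\mathbb R^p$ into a subspace $\Gamma\subset\mathcal S^n$ of dimension at most $p+s$. If all its values are positive semidefinite of rank $r$, then*
$$p\le r(r+1)/2+r\sqrt{2s}.$$

*Proof* After a congruence, $\psi(0)=\mathrm{Diag}(I_r,0)$. Near $0$ the corresponding blocks satisfy $\psi_{22}=\psi_{21}\psi_{11}^{-1}\psi_{21}^T$. Tangent vectors at $0$ therefore have zero $(2,2)$ block. Consequently the $(2,2)$ blocks of elements of $\Gamma$ form a space $\Gamma_{22}$ of dimension at most $s$.

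Let $\mathcal Y$ be the space of $(2,1)$ blocks of tangent vectors. Then $p\le r(r+1)/2+\dim\mathcal Y$. Expanding $\psi_{22}$ to second order shows that $YY^T\in\Gamma_{22}$ for all $Y\in\mathcal Y$.

Choose a minimal subspace $D\subset\mathbb R^{n-r}$ for which $Y\mapsto Y^T|_D$ is injective on $\mathcal Y$, and let $l=\dim D$. Then $\dim\mathcal Y\le rl$. By minimality, for every nonzero linear form $\phi$ on $D$ there is a nonzero $Y\in\mathcal Y$ such that $Y^T$ vanishes on $\ker\phi$. On $D$, the quadratic form $x^TYY^Tx$ is then a positive multiple of $\phi(x)^2$. These squares span all quadratic forms on $D$, so $l(l+1)/2\le s$. □

**THEOREM 5.3.** *Fix $n$ and $m\ge1$. Outside a set of data of Lebesgue measure zero, the following holds. If (1.1) and (1.2) are strictly feasible and every optimal $X$ has rank at most $r$, then*

$$m-\frac{r(r+1)}2\le3K^*+r\sqrt{10K^*}.\tag{5.1}$$

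*Proof* For fixed $r$ and $K$, the data satisfying the hypotheses and $K^*\le K$ form a semialgebraic set. It suffices to show that, if this set has an interior point, then (5.1) holds with $K$ in place of $K^*$. Fix $b\neq0$ and $C$, and let $A=(A_1,\dots,A_m)$ range over a small ball $\Omega$, all within this set.

*Step 1: a family of runs.* For $A\in\Omega$ and small $t>0$, choose semialgebraically the parameters of a $K$-step run $z^i(A,t)$ with $E(z^K)\le t$. Shorter runs are padded with initial zero steps.

The matrices $\bar X=X^K/\tau_K$ and $\bar S=S^K/\tau_K$ are feasible for an $O(t)$ perturbation of $b$ and $C$. The perturbed problems have feasible points $X^\circ,S^\circ$ with eigenvalues in a fixed compact subset of $(0,\infty)$. From $(\bar X-X^\circ)\bullet(\bar S-S^\circ)=0$ and $\bar X\bullet\bar S\le t$, we see that $\bar X$ and $\bar S$ are uniformly bounded.

Let $Q_i(A,t)$ be the orthogonal projector of $\mathcal S^n$ onto

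$$\mathcal U_i(A,t)=\mathrm{span}\{X^l-\mu_lI:\ 1\le l\le i\}.$$

By Lemma 5.1 we may assume that the parameters are analytic for $t>0$, and that $\bar X$ and all $Q_i$ extend analytically to $t=0$. The matrix $X^*(A)=\bar X(A,0)$ is optimal, and nonzero since $b\ne0$. After shrinking $\Omega$, its rank is constant.

As $\mu_K/\tau_K\to0$, we have $Q_K(A,0)X^*(A)=X^*(A)$, whereas $Q_0=0$. Let $k\in\{1,\dots,K\}$ be the least index such that

$$Q_k(A,0)X^*(A)=X^*(A)\quad\text{for all }A\in\Omega.\tag{5.2}$$

Choose $\hat A$ at which this equality fails for $k-1$, and put

$$G(A,t)=X^*(\hat A)-Q_{k-1}(A,t)X^*(\hat A).$$

Then $G$ is orthogonal to $\mathcal U_{k-1}$. Shrinking $\Omega$ around $\hat A$, we may assume that $G(A,0)\bullet X^*(A)>0$ throughout.

*Step 2: perturbations preserving $k-1$ iterates.* For $h\in\mathbb R^m$ write $h\otimes G=(h_1G,\dots,h_mG)$. For $t>0$, let $\mathcal V(A,t)$ consist of those $h$ such that, for $1\le i<k$, we have $h^Ty^i=0$ and the derivatives of $\xi_i(\cdot,t)$ and $\theta_i(\cdot,t)$ along $h\otimes G(A,t)$ vanish. This subspace has dimension at least

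$$p=m-3(k-1).$$

We may assume $p>0$, since otherwise (5.1) is immediate. By another application of Lemma 5.1, the orthogonal projector $\Pi(A,t)$ onto $\mathcal V(A,t)$ extends analytically to $t=0$.

Fix $A^0\in\Omega$ and a $p$-dimensional subspace $\mathcal V_0$ of the range of $\Pi(A^0,0)$. For small $h\in\mathcal V_0$ and small $t$, let $\varphi(h,t)$ be the value at $\sigma=1$ of the solution of

$$\frac{dA}{d\sigma}=(\Pi(A,t)h)\otimes G(A,t),\qquad A(0)=A^0.\tag{5.3}$$

The map $\varphi$ is analytic near $(0,0)$. Its derivative in $h$ there is $h\mapsto h\otimes G(A^0,0)$.

We claim that, for fixed $t>0$, the iterates $z^1,\dots,z^{k-1}$ are constant along (5.3). Adding to $A$ a small multiple of $h'\otimes G$, with $h'\in\mathcal V(A,t)$, preserves the relations $z^i-\mu_iz^0\in\mathcal H_0$ for $i<k$. It therefore preserves

$$z^i-z^{i-1}+\theta_i(1-\xi_i)z^{i-1}\in\mathcal H_0 .$$

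Equations (2.1a,b) do not involve $A$. Thus, with the parameters held fixed, these iterates do not change. The parameters of these steps have zero derivative along (5.3), so the chain rule proves the claim.

It follows that $G$ is constant along (5.3) as well. Hence

$$\varphi(h,t)_i\in A_i^0+\mathbb R\,G(A^0,t),\qquad i=1,\dots,m.\tag{5.4}$$

*Step 3: the next iterate.* Put $X=X^{k-1}$ and $S=S^{k-1}$, and define $\mathcal E(U)=H_P(US)$ and $\mathcal F(V)=H_P(XV)$. The operator $\mathcal E$ is invertible: it is the Lyapunov operator of $P^{-T}SP^{-1}\succ0$, applied to $PUP^T$. Put $\mathcal W=\mathcal E^{-1}\mathcal F$. Since $\mathcal E(S^{-1})=I$ and $\mathcal W(S)=X$, equation (2.1a) gives

$$X^k=\theta_k\xi_k\mu_{k-1}S^{-1}+\mathcal W\big((2-\theta_k)S-S^k\big).$$

For the data $\varphi(h,t)$, neither $S$ nor $\mathcal W$ depends on $h$. By Lemma 2.1 and (5.4), both $S$ and $S^k$ lie in
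$$\mathcal Z(t)=\mathrm{span}\{A_1^0,\dots,A_m^0,G(A^0,t),C,I\}.$$
So, for all small $h$,

$$\mathcal U_k(\varphi(h,t),t)\subset\Gamma(t)\equiv\mathcal U_{k-1}(A^0,t)+\mathrm{span}\{I,S^{-1}\}+\mathcal W\mathcal Z(t),$$

and $\dim\Gamma(t)\le m+k+4=p+4k+1$.

*Step 4: passage to the limit.* Let $t\to0$ along a sequence for which $\Gamma(t)$ converges to a subspace $\Gamma$. By (5.2) and the continuity of $Q_k$, the map $\psi(h)=X^*(\varphi(h,0))$ takes its values in $\Gamma$. Differentiating the primal constraints gives

$$A_i^0\bullet\psi'(0)h=-h_i\,G(A^0,0)\bullet X^*(A^0),$$

so $\psi$ is an immersion near $0$. Lemma 5.2 now yields

$$m-3(k-1)\le r(r+1)/2+r\sqrt{8k+2}.$$

As $1\le k\le K$, the theorem follows. □

**COROLLARY 5.4.** *For almost all data such that (1.1) and (1.2) are strictly feasible,*
$$K^*>\min\{r,n-r\}^2/52,$$
*where $r$ is the largest rank of an optimal $X$.*

*Proof* Since $K^*\ge1$, we may assume $0<r<n$, which implies $m<N$. Choose $C'$ with $A_i\bullet C'=b_i$, and let $L$ be the span of the $A_i$. After elimination of $y$, the space $\mathcal H_0$ is given by

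$$X\in\tau C'+L^\perp,\qquad S\in\tau C+L,\qquad\kappa=\tau C\bullet C'-C'\bullet S-C\bullet X .$$

Writing (1.2) in the form (1.1), with $N-m$ constraints, therefore exchanges $X$ and $S$ in every run. The two HKM scalings are exchanged, the other two are preserved, and $K^*$ is unchanged. Nearby rewritten data come from nearby original data, so the exceptional semialgebraic sets in Theorem 5.3 correspond to sets with empty interior.

Every optimal $S$ has rank at most $n-r$. Adding (5.1) to its dual version gives

$$r(n-r)\le6K^*+n\sqrt{10K^*}.$$

Put $s=\min\{r,n-r\}$. The left side is at least $sn/2$. If $K^*\le s^2/52$, the right side is at most $(3/52+\sqrt{10/52})\,sn<sn/2$, a contradiction. □

**THEOREM 5.5.** *For $n\ge12$, the maximum of $K^*$ over all problems of order $n$ that have a solution satisfies*
$$\frac{n^2}{50}<\max K^*\le\frac{n(n+1)}2+2 .$$

*Proof* The upper bound is Corollary 4.3. For the lower bound let $r=\lceil n/4\rceil$ and $C=\mathrm{Diag}(0_r,I_{n-r})$, and require the first $r$ rows of $X$ to equal those of $I$. This gives $m=r(r+1)/2+r(n-r)$ constraints. The identity is strictly feasible for both problems, and $C$ is the only optimal $S$.

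For nearby data the solutions are uniformly bounded, as in Step 1 above. Every optimal $S$ is therefore close to $C$, and every optimal $X$ has rank at most $r$. For almost all such data, (5.1) gives

$$r(n-r)\le3K^*+r\sqrt{10K^*}.$$

The left side is at least $\frac{11}{16}rn$. If $K^*\le n^2/50$, the right side is at most $(0.24+\sqrt{0.2})\,rn<\frac{11}{16}rn$, a contradiction. □

## 6 FURTHER REMARKS

The experiments in [12] use algorithms of Mehrotra type. Consider an iteration that first solves (2.1), then solves it again with the terms $H_P(UV)$ and $\Delta\tau\Delta\kappa$ of the first direction subtracted from the right sides, and finally takes a common primal and dual steplength. The subtracted terms have total trace zero, so Lemma 2.1 persists. In Lemma 3.2, the second right side is constant for $i\ge k+1$, so an iteration advances the index in (3.7) by two. Theorem 3.4(ii) therefore holds for such methods with the bound halved.

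Theorem 4.2 is consistent with the exponential bound of [1]. Its iterates lie in a prescribed neighborhood of the central path, but the segments between them need not. Its steplengths may be very large, and they are computed from the point to be reached.

One range remains open. For nondiagonal data and $\ln(\rho/\epsilon)$ much larger than $\sqrt n$, we have determined the order of the worst case only in the limit $\epsilon\to0$. Section 5 gives no estimate of how small $\epsilon$ must be. We do not know whether the order is $\min\{n^2,\sqrt n\ln(\rho/\epsilon)\}$ throughout.
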